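# Recovering a network from one second order centrality score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second order eigenvector centrality mixes edges with triangles, using a weight $\alpha$ and a power mean with exponent $p$. We ask how much of the network survives in its output. For each $\alpha\in(0,1)$ and all but countably many $p$, we prove an algebraic independence theorem that reduces exact identities between scores to linear algebra. We apply it to the adjacency matrix and binary triangle tensor of the random graph $G(n,q)$, where $n^{-1/3+\varepsilon}\le q\le1-\varepsilon$. With high probability, the exact score of any one node determines the graph among connected graphs with at most $n$ nodes, and the eigenvalue determines it among connected graphs of every order. For the PageRank matrix we prove an effective version, valid on a set of graphs of probability tending to one. At most parameter values, polynomially many digits of one score identify the graph within this set. From one node's scores at polynomially many parameter values, the graph can be computed in polynomial time.

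**AMS subject classifications.** 05C50, 05C60, 05C80, 11J81, 15A69, 47H07

**Keywords.** Eigenvector centrality, Power mean, Tensor, Perron–Frobenius theory, Graph reconstruction, Schanuel property.

## 1 Introduction and motivation

Arrigo, Higham and Tudisco [1] proposed ranking the nodes of a network by the positive solution of

$$\alpha Mx+(1-\alpha)T_p(x)=\rho\,x,\qquad T_p(x)_i=\sum_{j,k}T_{ijk}\,\mu_p(x_j,x_k). \tag{1.1}$$

The matrix $M$ records edges, the tensor $T$ records triangles, and $\mu_p(a,b)=((a^p+b^p)/2)^{1/p}$, with $\mu_0(a,b)=\sqrt{ab}$. They showed through examples that the triangle term can change a ranking. This leaves two basic questions. How much information does the measure contain? Would another way of averaging two scores distinguish more?

We show that the score of a single node typically contains the whole network. For every fixed $\alpha\in(0,1)$ and all but countably many $p$, we prove the following.

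- Nodes tied by the power mean are tied by every mean (Corollary 3.1).
- Let $M$ be the adjacency matrix. Suppose that every edge lies in a triangle and that the score ratios along oriented edges are distinct. Then $\rho$ determines the graph up to coverings that preserve triangles (Theorem 4.2). If also any two nodes have three common neighbours, one score determines the graph among connected graphs of no greater order (Theorem 4.1).
- For the binary triangle tensor, these hypotheses hold with high probability in $G(n,q)$ when $n^{-1/3+\varepsilon}\le q\le1-\varepsilon$. No other connected graph, of any order, then has the same $\rho$ (Theorem 5.1).

The last conclusion is a second order effect. A graph with a cycle has infinitely many connected coverings, and these share its adjacency spectral radius and every other eigenvalue preserved by coverings. Triangles remove this obstruction.

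These statements concern exact real numbers. Theorem 6.1 treats the PageRank member of the family on the same random graphs, and gives polynomial bounds on precision and running time.

Section 2 gives background. Section 3 proves the independence theorem, and section 4 derives the uniqueness results. Section 5 treats random networks and section 6 treats computation. Section 7 lists what remains open.

## 2 Background and related work

### 2.1 Notation

Graphs are finite, simple and connected, with at least two nodes. We write $A$ for the adjacency matrix, $d_i$ for the degrees, $D$ for the degree matrix and $\mathbf 1$ for the vector of ones. The set of common neighbours of the ends of an edge $e$ is $\Gamma(e)$. The spectral radius of a matrix $B$ is $\rho(B)$, and $\circ$ is the entrywise product.

The four *triangle tensors* of [1] vanish unless $ijk$ is a triangle. On triangles their entries are

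$$1,\qquad \frac1{|\Gamma(jk)|},\qquad \frac1{d_i(d_i-1)},\qquad \frac1{\sum_{h\sim i}(d_h-1)}.$$

The first is the *binary* tensor.

A *system* $(M,T)$ consists of an irreducible nonnegative matrix of order at least two and a nonnegative tensor with $T_{ijk}=T_{ikj}$. Its map is $y\mapsto My+T_p(y)$. A *Perron pair* $(\lambda,x)$ of a map is an eigenpair with $x>0$ and $\mathbf 1^Tx=1$. We call $x_v$ the *score* of $v$. Problem (1.1) corresponds to the system $(M,tT)$, where $t=(1-\alpha)/\alpha$ and $\rho=\alpha\lambda$.

A function $f:[0,\infty)^2\to[0,\infty)$ is *admissible* if it is continuous, nondecreasing in each argument and homogeneous of degree one. A *mean* is a symmetric admissible function with $f(1,1)=1$.

### 2.2 Perron pairs and generic exponents

The first lemma is standard nonlinear Perron–Frobenius theory [11].

**Lemma 2.1.** *Let $M$ be irreducible and nonnegative. Suppose that each entry of $\mathcal F(y)-My$ is a nonnegative combination of admissible terms $f(y_j,y_k)$. Then $\mathcal F$ has exactly one Perron pair. If $\mathcal F$ is analytic in $y>0$ and in some parameters, the pair is analytic in those parameters.*

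*Proof.* Brouwer's theorem gives an eigenvector in the simplex. It is positive because $\lambda x\ge Mx$.

Given two positive eigenvectors, scale them so that $y\le x$, with equality at some index. Comparing that row, and then exchanging the two vectors, shows that the eigenvalues agree. Thus $x_i=y_i$ implies $(M(x-y))_i=0$, and irreducibility gives $x=y$.

The Jacobian at $x$ is irreducible and nonnegative, and has eigenpair $(\lambda,x)$ by Euler's identity. This eigenvalue is simple, so the implicit function theorem applies. ∎

Let $F\subset\mathbb R$ be a countable field, and let $\operatorname{td}$ denote transcendence degree over $F$. Call $p$ *generic over $F$* if

$$\operatorname{td}(g_1,\dots,g_k,g_1^p,\dots,g_k^p)\ge k \tag{2.1}$$

for all multiplicatively independent positive reals $g_1,\dots,g_k$.

**Theorem 2.1** (Bays, Kirby and Wilkie [4]). *All but countably many real $p$ are generic over $F$.*

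For $F=\mathbb Q$ this follows from [4, Theorem 1.1]. In general, apply [4, Theorem 1.3] over the exponential-algebraic closure of $F$, which is countable, exactly as in their proof of Theorem 1.2. The result rests on Ax's theorem [2].

### 2.3 Determining a graph from spectral data

Haemers' conjecture asserts that the full adjacency spectrum determines almost every graph; see [7, 10]. Xiang has proved this for the generalized spectrum [15] and for the spectrum of a suitably constructed graph matrix [14]. Deidda, Tudisco and Zhang [8] ask, for the $p$-Laplacian, whether part of a nonlinear eigenstructure can suffice. The ability of classical centralities to separate nodes is studied in [12].

Single real numbers have been used to encode graphs through purpose-built matrices [16], and colour refinement through neural networks [5]. Here the number is the output of an existing centrality measure.

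We borrow two further ideas. Recovering a graph from unlabelled differences along its edges follows Connelly, Gortler and Theran [6]. Using extreme degrees as landmarks in a random graph goes back to Babai, Erdős and Selkow [3].

## 3 General linearization theorem

Fix finitely many systems with entries in $F$, and let $p$ be generic over $F$. A pair $(j,k)$ of indices in one system is *active* if $T_{ijk}>0$ for some $i$, and *tied* if $x_j=x_k$.

Let $r_1<\dots<r_N$ be the values greater than one taken by $x_k/x_j$ on the active pairs of all the systems. An active pair has *class* $\ell$ if $x_k/x_j=r_\ell$. Put $\phi_\ell=\mu_p(1,r_\ell)$.

**Definition 3.1.** Admissible functions $f_1,\dots,f_N$ define a *modification* of all the maps at once. For a pair $(j,k)$ of class $\ell$, replace both $\mu_p(y_j,y_k)$ and $\mu_p(y_k,y_j)$ by $f_\ell(y_j,y_k)$. For a tied pair use $(y_j+y_k)/2$.

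The choice $f_\ell(y_j,y_k)=s_\ell y_j$, with $s\ge0$, turns each map into an irreducible matrix. Write $(\Lambda(s),X(s))$ for its Perron pair. At $s=\phi$ we recover the original pair, which is therefore algebraic over $F(\phi)$.

**Theorem 3.1.** *For $p$ generic over $F$:*

1. *The numbers $\phi_1,\dots,\phi_N$ are algebraically independent over $F$.*
2. *Every polynomial relation over $F$ among the Perron pairs of the systems also holds among the Perron pairs of any modification.*

*Proof.* We may assume $N\ge1$. Put $z=(r,\phi)$. Let $a$ and $b$ be the ranks of the multiplicative groups generated by the entries of $r$ and of $z$. Set $\delta_1=\operatorname{td}(z)=\operatorname{td}(\phi)$ and $\delta_2=\operatorname{td}(z^p)$. From (2.1) and $2\phi_\ell^p=1+r_\ell^p$,

$$\delta_1+\delta_2\ge b,\qquad \delta_2=\operatorname{td}(r^p)\le a. \tag{3.1}$$

We will show that $\delta_1\le b-a$, and then that $b-a=N$.

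Let $\mathcal L\subset\mathbb R^{2N}$ be the subspace cut out by the integer linear relations satisfied by $\log z$. It has dimension $b$, and its projection on the first $N$ coordinates has dimension $a$. Define

$$\omega_\ell=\frac{r_\ell^p}{1+r_\ell^p},\qquad \sigma(\xi,\eta)=\eta-\omega\circ\xi,\qquad \Theta=\sigma(\mathcal L).$$

A real point of transcendence degree $\delta$ is a smooth point of the variety it defines over $F$. Hence it lies on a real manifold of dimension $\delta$ along which all its polynomial relations over $F$ persist. We use this twice.

*Step 1: $\dim\Theta\le\delta_1$.* Take such a manifold through $z^p$. Its logarithm lies in $\mathcal L$. Differentiating $2\phi_\ell^p=1+r_\ell^p$ shows that the tangent space at $\log z^p$ lies in $\ker\sigma$. So $\dim\Theta\le b-\delta_2\le\delta_1$.

*Step 2: deformation.* For $\theta\in\mathbb R^N$ consider the modification

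$$f_\ell(y_j,y_k)=e^{\theta_\ell}y_j^{1-\omega_\ell}y_k^{\omega_\ell}. \tag{3.2}$$

Choose one pair $(j,k)$ in each class, and let $\xi_\ell(\theta)=\log(y_k/y_j)$ at the modified Perron vector. The map

$$\zeta(\theta)=\big(\xi(\theta),\ \theta+\omega\circ\xi(\theta)\big)$$

is analytic by Lemma 2.1. We claim that $\zeta(\Theta)\subset\mathcal L$.

Take a small manifold $\mathcal V$ of dimension $\delta_1$ through the point formed by $z$ and all the Perron pairs. A point $(\tilde r,\tilde\phi,\tilde\lambda,\tilde x)$ of $\mathcal V$ is positive, and $\log(\tilde r,\tilde\phi)\in\mathcal L$. It satisfies $\tilde x_k=\tilde r_\ell\tilde x_j$ on class $\ell$, and it solves the linear modification with $s=\tilde\phi$. For $\theta=\sigma(\log(\tilde r,\tilde\phi))\in\Theta$ we have

$$\tilde\phi_\ell\tilde x_j=e^{\theta_\ell}\tilde x_j^{1-\omega_\ell}\tilde x_k^{\omega_\ell}.$$

So the point also solves (3.2). By uniqueness it is determined by $\theta$, and $\log(\tilde r,\tilde\phi)=\zeta(\theta)$.

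Thus $\mathcal V$ injects continuously into $\Theta$. By Step 1 and invariance of domain, $\dim\Theta=\delta_1$ and the image is open. The claim follows by analyticity.

*Step 3: degeneration.* The vector $\theta^*=\sigma(\log z^p)$ lies in $\Theta$, and

$$\theta^*_\ell=-\omega_\ell\log\omega_\ell-(1-\omega_\ell)\log(1-\omega_\ell)-\log2<0,$$

since $\omega_\ell\ne1/2$. Hence $e^\theta\to0$ as $\theta$ goes to infinity along the ray through $\theta^*$.

Because $M$ is irreducible, Lemma 2.1 shows that $\xi$ is an analytic function of $e^\theta$ even at $e^\theta=0$. So the derivative of $\xi$ with respect to $\theta$ tends to zero along the ray. Differentiating $\zeta$ in a direction $\eta\in\Theta$ and taking the limit gives $(0,\eta)\in\mathcal L$. Therefore $\delta_1\le b-a$. With (3.1), this yields $\delta_1=b-a$ and $\delta_2=a$.

*Step 4: $b-a=N$.* Let $g_1,\dots,g_a$ be a basis of the group generated by $r$, and write $r_\ell=g^{\nu_\ell}$ with $\nu_\ell\in\mathbb Z^a$. Since $\delta_2=a$, the numbers $g_i^p$ are algebraically independent.

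If $b<a+N$, then $\prod_\ell\phi_\ell^{n_\ell}=g^\nu$ for some $\nu\in\mathbb Z^a$ and integers $n_\ell$, not all zero. The equation

$$\prod_\ell\big((1+Y^{\nu_\ell})/2\big)^{n_\ell}=Y^\nu$$

holds at $Y=g^p$, and hence identically. Substituting $Y=g^{-\tau}$ shows that $\sum_\ell n_\ell\log(1+r_\ell^{-\tau})$ is affine in $\tau$. It tends to zero as $\tau\to\infty$, so it vanishes. But it is asymptotic to $n_\ell r_\ell^{-\tau}$ for the first $\ell$ with $n_\ell\ne0$. This contradiction proves part 1.

*Step 5: transfer.* By the Tarski–Seidenberg theorem, the set of $s\ge0$ at which a given relation holds is defined by sign conditions on polynomials over $F$. It contains $\phi$, so by part 1 it contains a neighbourhood of $\phi$. By analyticity it contains every $s\ge0$. In particular, $R_\ell(s)=X_k(s)/X_j(s)$ is the same for all pairs of class $\ell$.

Now take any modification, and let $\mathcal F$ denote any one of its maps. For $C>0$, Brouwer's theorem gives $s\in[0,C]^N$ with

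$$s_\ell=\min\{C,f_\ell(1,R_\ell(s))\}.$$

At this point $MX\le\Lambda X\le\mathcal F(X)$. The largest entry of $X$ shows that $\Lambda\le\|\mathcal F(\mathbf 1)\|_\infty$. Irreducibility then bounds all ratios $X_k/X_j$ independently of $C$. For large $C$ the truncation is inactive, so $(\Lambda(s),X(s))$ is the Perron pair of $\mathcal F$. This proves part 2. ∎

**Corollary 3.1.** *If two scores, or the eigenvalues of two systems, agree at a generic exponent, then they agree when $\mu_p$ is replaced by any mean.*

*Proof.* Take every $f_\ell$ equal to the mean. Tied pairs stay tied by Theorem 3.1, and all means agree on tied pairs. ∎

## 4 Uniqueness of the network

In this section we fix $\alpha\in(0,1)$, an exponent $p$ generic over $F=\mathbb Q(\alpha)$, and one of the four triangle tensors. A graph $G$ on $n$ nodes is represented by the system $(A,tT)$. Primes refer to a second graph $H$.

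**Definition 4.1.** An edge $jk$ is *solitary* if it lies in a triangle and no ordered adjacent pair other than $(j,k)$ has score ratio $x_k/x_j$. A graph is *separated* if all its edges are solitary.

A solitary edge is not tied. By Theorem 3.1, it suffices to check that the ratios are distinct in the linear case $p=1$.

For an edge $e=jk$ define the vector $b_e$ by $(b_e)_i=2tT_{ijk}$. Its support is $\Gamma(e)$.

**Lemma 4.1.** *Let $\mathcal S$ be a nonempty set of solitary edges, and let $B$ be the matrix of a modification by linear functions. For $\lambda>\rho(B)$ and positive $(m_e)_{e\in\mathcal S}$, the vector*

$$y=(\lambda I-B)^{-1}\sum_{e\in\mathcal S}m_eb_e \tag{4.1}$$

*is, up to scale, the Perron vector of a modification, with eigenvalue $\lambda$.*

*Proof.* The vector is positive. For $e=jk\in\mathcal S$ with $x_j<x_k$, add $m_e/y_j$ times the first argument to the function of the class of $e$. The new map sends $y$ to $By+\sum m_eb_e=\lambda y$. ∎

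If $G$ is separated, we may take $B=A$ and let $\mathcal S$ contain all edges. Then $\lambda y\to\beta(m):=\sum_em_eb_e$ as $\lambda\to\infty$.

**Lemma 4.2.** *If $G$ is separated, the linear forms $\beta_i(m)$ are nonzero and pairwise nonproportional. The numbers $x_2/x_1,\dots,x_n/x_1$ are multiplicatively independent.*

*Proof.* The form $\beta_i$ involves exactly the edges between neighbours of $i$, and these edges cover all neighbours of $i$. So two nodes with proportional forms have the same neighbours. Exchanging them is an automorphism, so they have equal scores, which contradicts separation.

A relation $\prod x_i^{\nu_i}=1$ with $\sum\nu_i=0$ passes to $y$ by Theorem 3.1, and then to $\beta$. Unique factorization gives $\nu=0$. ∎

### 4.1 One score

**Theorem 4.1.** *Let $G$ be separated, and suppose that any two of its nodes have at least three common neighbours. Let $H$ be connected with at most $n$ nodes. If $x_v=x'_w$, then there is an isomorphism from $G$ to $H$ taking $v$ to $w$.*

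*Proof.* Apply section 3 to the two systems together, so that $X_v(s)=X'_w(s)$ for all $s\ge0$.

First we show that every class of $G$ occurs in $H$. If the class of an edge $e$ does not, then $X_v$ is independent of its variable $s_e$. Apply Lemma 4.1 with $\mathcal S=\{e\}$ and any fixed values of the other variables. Letting $\lambda\to\infty$ shows that $X_v$ is the constant $(b_e)_v/\mathbf 1^Tb_e$. The same limit for an edge at $v$ shows that $\inf X_v=0$. So $X_v\equiv0$, which is impossible.

By Lemma 4.2, the score ratios of $H$ therefore generate a group of rank at least $n-1$. Hence $H$ has $n$ nodes and $x'_2/x'_1,\dots,x'_n/x'_1$ are multiplicatively independent. In either graph, a set of edges has dependent ratios exactly when it contains a cycle.

Matching edges by class thus identifies the cycle matroid of $G$ with that of a connected spanning subgraph $H_0$ of $H$. Whitney's theorem [13] states that a 3-connected graph is determined by its cycle matroid among graphs without isolated nodes. Since $G$ is 3-connected, $H_0\cong G$.

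Suppose that $H$ has a further edge $e$. It lies in a triangle, it is solitary, and its class does not occur in $G$. Let $s_e$ be the only nonzero variable. Then $X(s)=X(0)$. By Theorem 3.1 the ratios along $H_0$ do not change, so $X'(s)=X'(0)$. This forces $b'_e$ to be a multiple of the positive vector $X'(0)$. But $b'_e$ is nonzero and vanishes at the ends of $e$.

Hence $H\cong G$. The isomorphism takes $v$ to $w$ because the scores are distinct. ∎

### 4.2 One eigenvalue

A *triangle covering* $\psi:H\to G$ is a map on nodes with the following property. For each $v$, it sends the subgraph induced by $v$ and its neighbours isomorphically onto the subgraph induced by $\psi(v)$ and its neighbours. It induces a covering of clique complexes.

**Theorem 4.2.** *Let $G$ be separated. A connected graph $H$, of any order, has the same eigenvalue as $G$ if and only if there is a triangle covering $H\to G$. In particular, if the clique complex of $G$ is simply connected, equal eigenvalues imply $H\cong G$.*

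*Proof.* A triangle covering preserves the entries of all four tensors. It therefore lifts $x$ to a positive eigenvector with the same eigenvalue.

Conversely, suppose that the eigenvalues agree, so that $\Lambda(s)=\Lambda'(s)$ for all $s\ge0$. The Perron root of an irreducible matrix increases strictly with each entry. Hence the same classes occur in both graphs. At $s=0$ the matrix for $H$ is some $M'\ge A'$, which includes the tied terms, and $\rho(M')=\rho(A)$.

Take $y$ from (4.1), with $B=A$ and all edges. Let $y'$ be the Perron vector of the same modification for $H$. Each untied active pair $(w,z)$ of $H$ has a *label*, namely the ordered edge $e=(j,k)$ of $G$ with the same ratio. Then $y'_z/y'_w=y_k/y_j$, and the modified term equals $m_ey'_w/y_j$. Row $v$ of the eigenvalue equation reads

$$1=\frac{(M'y')_v}{\lambda y'_v}+\sum_{\{w,z\}\text{ untied}}2tT'_{vwz}\,\frac{m_e}{\lambda y_j}\,\frac{y'_w}{y'_v}. \tag{4.2}$$

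In particular, each summand is at most one.

Consider a triangle $vwz$ of $H$ whose scores are not all equal. If $x'_v=x'_w$, its summand tends to a positive multiple of $m_e/\beta_j$ as $\lambda\to\infty$. This is unbounded in $m_e$, since $\beta_j$ does not involve $m_e$. So the three scores are distinct.

By Lemma 4.2, the labels of $(v,w),(w,z),(z,v)$ are the arcs of a directed triangle $ijk$ of $G$, where $(w,z)$ has label $(j,k)$. If $(v,w)$ had label $(k,i)$, the summand would tend to a positive multiple of $m_e\beta_i/(\beta_j\beta_k)$, which is again unbounded. So its label is $(i,j)$. We say that $v,w,z$ have *roles* $i,j,k$. Equation (4.2) becomes

$$1=\frac{(M'y')_v}{\lambda y'_v}+\sum_i\frac{\gamma_{v,i}(m)}{\lambda y_i},$$

where $\gamma_{v,i}$ sums $2tT'_{vwz}m_e$ over the triangles in which $v$ has role $i$.

Fix $m>0$ with entries algebraically independent over $F$. Let $\lambda\to\infty$ along a sequence on which one node $v_0$ maximizes $y'$. Let $C$ be the set of nodes reachable from $v_0$ along labelled edges. For $v\in C$, the ratio $y'_v/y'_{v_0}$ has a positive limit, so the first term tends to zero. Thus $\sum_i\gamma_{v,i}/\beta_i=1$ at $m$, and hence identically. Clearing denominators and using Lemma 4.2, we find that each $\gamma_{v,i}$ is a constant multiple of $\beta_i$.

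Let $I(v)\ne\emptyset$ be the set of roles of $v\in C$. We have shown that, for $i\in I(v)$, every triangle at $i$ has a copy at $v$. So for each $i\in I(v)$ and $j\sim i$, there is a neighbour $w\in C$ such that $(v,w)$ has label $(i,j)$ and $j\in I(w)$. Different labels give different neighbours.

Let $u$ be the Perron vector of $A$. Put $\tilde u_v=\max_{i\in I(v)}u_i$ on $C$, and $\tilde u_v=0$ elsewhere. For $v\in C$,

$$(M'\tilde u)_v\ge\sum_{i\in I(v)}\sum_{j\sim i}u_j=\rho(A)\sum_{i\in I(v)}u_i\ge\rho(M')\tilde u_v. \tag{4.3}$$

So $M'\tilde u\ge\rho(M')\tilde u$. Pairing with the left Perron vector of $M'$ forces equality, and therefore $\tilde u>0$. Hence $C$ contains every node. Equality in (4.3) shows that each node has one role and no neighbours besides those listed. Since triangles lift, the role map is a triangle covering. ∎

Some hypothesis on $G$ is needed in both theorems. The Shrikhande graph and the $4\times4$ rook graph are 6-regular with every edge in two triangles. They have the same eigenvalue and the same scores.

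## 5 Random networks

From now on $T$ is the binary tensor and $G\sim G(n,q)$, where $n^{-1/3+\varepsilon}\le q\le1-\varepsilon$ for a fixed $\varepsilon>0$. The case $q=1/2$ is the uniform distribution on graphs.

**Theorem 5.1.** *Fix $\alpha\in(0,1)$ and take $M=A$. With probability tending to one, the following hold for every $p$ generic over $\mathbb Q(\alpha)$.*

1. *The graph $G$ is separated.*
2. *The score of any node determines $G$, and that node, among connected graphs with at most $n$ nodes.*
3. *The eigenvalue determines $G$ among all connected graphs.*

Put $d=nq$, $\xi=\sqrt{\log n/(nq^2)}$, $\zeta=\sqrt{\log n/d}$ and $K=1+\lceil2/\varepsilon\rceil$. Call $G$ *typical* if the following hold uniformly, with fixed error bounds.

- **(a)** $d_v=d(1+O(\zeta))$, and $(A^2)_{vw}=nq^2(1+O(\xi))$ for $v\ne w$.
- **(b)** $\sum_{w\sim v}(d_w-d)=O(d\sqrt{\log n})$ and $(A^3)_{vv}=qd_v^2+O(d\sqrt{q\log n})$.
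- **(c)** For disjoint sets $I,J$ with $|I|\le3$ and $|J|\le2K+1$, there are $(1+o(1))nq^{|I|}(1-q)^{|J|}$ nodes adjacent to all of $I$ and none of $J$. Any four nodes have $nq^4+o(nq^2)$ common neighbours.
- **(d)** The common neighbours of any two nodes induce a connected graph.

Chernoff and union bounds show that $G$ is typical with high probability. For (b), first condition on the neighbourhood of $v$. For (d), condition on the common neighbourhood; it induces a random graph of expected degree about $nq^3\ge n^{3\varepsilon}$.

Let $B=A+tA\circ A^2$. This is the modification by arithmetic means.

**Lemma 5.1.** *If $G$ is typical, the Perron vector $u$ of $B$ satisfies*

$$\tfrac d2\log(u_k/u_j)=d_k-d_j+O(q^{-1/2}\log n).$$

*Proof.* We use the maximum norm. Put $\eta_v=d_v/d-1$ and $\bar B=B/(d(1+tnq^2))$. By (a) and (b),

$$\bar B=A/d+O(\xi),\qquad \bar B\mathbf 1=\mathbf 1+2\eta+O(\xi\zeta),\qquad A\eta/d=O(\xi\zeta).$$

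Hence $\rho(\bar B)=1+\chi$ with $\chi=O(\zeta)$. Scale $u=\mathbf 1+\delta$ so that $\mathbf 1^T\delta=0$, and put $E=\xi(\zeta+\|\delta\|)$. The eigenvalue equation gives

$$\delta=2\eta-\chi\mathbf 1+A\delta/d+O(E).$$

By (a), $A^2\delta/d^2=O(\xi\|\delta\|)$. Multiplying the equation by $A/d$ therefore gives $A\delta/d=-\chi\mathbf 1+O(E)$. So $\delta=2\eta-2\chi\mathbf 1+O(E)$. It follows that $\|\delta\|=O(\zeta)$ and $E=O(\xi\zeta)$. Now take logarithms and use $d\xi\zeta=q^{-1/2}\log n$. ∎

For an edge $e=jk$ put $Z_e=|d_j-d_k|$, and let $g=q^{-1/2}\log^2n$.

**Lemma 5.2.** *For fixed $L$, with high probability the $L$ largest values $Z_e$, counted with multiplicity, differ pairwise by more than $g$.*

*Proof.* Fix a node $v$ and a sign $\varsigma$. Reveal $G-v$, with degrees $d^-_w$ and largest edge values $z_1\ge\dots\ge z_L$. Then reveal the edges from $v$ to the $\lfloor n/2\rfloor$ nodes with smallest $\varsigma d^-_w$. Outside an event of probability $o(1/n)$, which we discard, both $G-v$ and this set contain at least $L$ edges.

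The number $Y$ of remaining neighbours of $v$ is binomial. The $L$ largest values of $\varsigma(d_v-d_w)$ over $w\sim v$ are $\varsigma Y+c_1\ge\dots\ge\varsigma Y+c_L$, where the $c_a$ are already known. Define the events

$$\mathcal E_{v,\varsigma}=\{|\varsigma Y+c_a-z_b|\le g+1\text{ for some }a,b\},\qquad \mathcal T_{v,\varsigma}=\{\varsigma Y+c_1\ge z_L+2\}.$$

Deleting $v$ changes each remaining $Z_e$ by at most one. So if two of the top $L$ edges $e,f$ have values within $g$, then $\mathcal E_{v,\varsigma}$ holds for some $v\in e\setminus f$ and some sign. On $\mathcal T_{v,\varsigma}$, the node $v$ lies on one of the top $L$ edges. Hence $\sum_{v,\varsigma}\mathbb P(\mathcal T_{v,\varsigma})\le4L$.

Except with probability $O(n^{-2})$, we have $|Y-\mathbb EY|=O(\sqrt{d\log n})$. In this range consecutive binomial probabilities have ratio $1+O(\zeta)$. The event $\mathcal E_{v,\varsigma}$ consists of $O(g)$ values of $Y$. Since $g\zeta\to0$, moving any of them in direction $\varsigma$ by between $1/\zeta$ and $2/\zeta$ steps lands in $\mathcal T_{v,\varsigma}$. Thus

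$$\mathbb P(\mathcal E_{v,\varsigma})\le O(g\zeta)\,\mathbb P(\mathcal T_{v,\varsigma})+O(n^{-2}).$$

Summing over $v$ and $\varsigma$ completes the proof. ∎

*Proof of Theorem 5.1.* Let $e_1,\dots,e_K$ be the edges with largest $Z_e$. By Theorem 3.1, equal ratios in $x$ give equal ratios in $u$. So Lemmas 5.1 and 5.2, with $L=K+1$, show that these edges are solitary.

For a set $\mathcal S$ of solitary edges, expand (4.1) in powers of $1/\lambda$. The first nonzero coefficient of $y_v$ is a linear form in $m$, which we call the *signature* $\sigma_v$. A node is *identified* if its signature is proportional to no other.

An edge $jk$ with both ends identified is solitary. Indeed, $x_k/x_j=x_{k'}/x_{j'}$ implies $\sigma_k\sigma_{j'}=\sigma_j\sigma_{k'}$, and unique factorization gives $k=k'$ and $j=j'$.

*First round.* Take $\mathcal S=\{e_1,\dots,e_K\}$, with set of ends $S$. Let $U$ be the complement of $S\cup\bigcup_\ell\Gamma(e_\ell)$. We claim that with high probability all nodes of $U$ are identified.

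For $v\notin S$, Lemma 5.2 shows that the $e_\ell$ are also the top edges of $G-v$. We may therefore fix $v\ne w$ and define the $e_\ell$ from $G-v$. Call an outcome *bad* if $G$ is typical, $v\in U$ and $\sigma_v\parallel\sigma_w$. It suffices to bound its probability by $O(n^{-3})$.

Reveal $G-v$. Let $W_\ell$ consist of the nodes outside $S\cup\{v,w\}$ whose neighbours in $S$ are exactly the ends of $e_\ell$. By (c) we may assume $|W_\ell|=\Theta(nq^2)$. Reveal the edges from $v$ to nodes outside these sets, and assume $v\in U$.

Order each $W_\ell$ at random, condition on the orders, and join $v$ to the first $Y_\ell$ nodes, where the $Y_\ell\sim\operatorname{Bin}(|W_\ell|,q)$ are independent. At a cost of $e^{-n^{\Omega(1)}}$ we restrict to $|Y_\ell-\mathbb EY_\ell|\le(nq^3)^{2/3}$. Any two such outcomes differ in $o(nq^3)$ edges. So if one is typical, the common neighbour counts in (c) hold for all of them.

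Up to the factor $2t$, the coefficients of $\sigma_v$ are

$$F_\ell(v)=\sum_{z\in\Gamma(e_\ell)}B_{vz}=(1+o(1))\,tn^2q^5.$$

Add an edge from $v$ to $z\in W_\ell$. This creates a term $(1+o(1))tnq^2$ in $F_\ell(v)$. It also increases each $F_{\ell'}(v)$ by $t$ times the number of common neighbours of $v$, $z$ and the ends of $e_{\ell'}$. So $\log F(v)$ changes by

$$\frac{\mathbf e_\ell+q^2\mathbf 1+o(1)}{nq^3}, \tag{5.1}$$

where $\mathbf e_\ell$ is a coordinate vector.

If $w$ lies in some $\Gamma(e_\ell)$, then $\sigma_w$ does not change. Otherwise its coefficients $F_\ell(w)$ are $\Omega(n^2q^5)$ and change by at most $t$, so their logarithms change by $o(1/(nq^3))$.

Suppose that $Y$ and $Y'$ are both bad and $Y_1=Y'_1$. Summing (5.1) along a shortest path between them gives

$$Y-Y'+o(\|Y-Y'\|_1)\in\mathbb R\mathbf 1,$$

which forces $Y=Y'$. So each value of $Y_1$ allows at most one bad outcome. The probability is $O((nq^3)^{-(K-1)/2})=O(n^{-3})$, proving the claim.

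*Second round.* Every edge inside $U$ is now solitary. Take $\mathcal S$ to be the set of these edges, and let $v\ne w$. By (c), choose $j\notin S\cup\{w\}$ adjacent to $v$ and to no other node of $S\cup\{w\}$. Then choose $k\notin S$ adjacent to $v$ and $j$ and to no other node of $S$.

Both nodes lie in $U$, and $\Gamma(jk)$ contains $v$ but not $w$. So the signatures are the coefficients of $1/\lambda$, and they have distinct supports. Every node is identified, which proves part 1.

Part 2 follows from Theorem 4.1. Kahle [9, Theorem 3.4] proved that the clique complex of $G(n,q)$ is simply connected with high probability when $nq^3-3\log n\to\infty$. Part 3 then follows from Theorem 4.2. ∎

## 6 Finite precision and computation

We now use the PageRank matrix from [1] with uniform teleportation,

$$M=cP+(1-c)n^{-1}\mathbf 1\mathbf 1^T,\qquad P=AD^{-1}.$$

The parameters $(c,\alpha,p)$ range over $\Omega=(0,1)^2\times(-1,1)$. The extra parameter allows a direct argument that does not use section 3.

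Put $\Delta=\lceil n^2q^3\rceil$ and $J=n^4$. A *grid* is a subset of $\Omega$ that is a product of three sets of $J$ numbers. Its *spacing* $\sigma$ is the smallest gap within a factor. A grid may lie in any small box of parameters.

**Theorem 6.1.** *Let $T$ be the binary tensor and $n^{-1/3+\varepsilon}\le q\le1-\varepsilon$. There are constants $C,C'$ and sets $\mathcal G_n$ of graphs with $\mathbb P(G(n,q)\in\mathcal G_n)\to1$ such that the following hold for large $n$.*

1. *Let $G\in\mathcal G_n$. The scores of any one node on any grid, each with error at most $(\sigma/n)^{CJ}$, determine $G$ within $\mathcal G_n$ up to isomorphism. Given $n$, $\Delta$, a rational grid and such rational data, a deterministic algorithm computes $G$ in time polynomial in $n$ and the input length.*
2. *Outside a subset of $\Omega$ of relative measure at most $2^{-n}$, the scores of any two nodes in nonisomorphic members of $\mathcal G_n$ differ by at least $2^{-C'n^{18}}$.*

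Put $\kappa=P\mathbf 1$, so that $\kappa_v=\sum_{w\sim v}1/d_w$.

**Lemma 6.1.** *With high probability, $\nu^T\kappa\ne0$ for every nonzero integer vector $\nu$ with $\|\nu\|_1\le6$.*

*Proof.* Let $L=48$. A given degree $d+O(1)$ has probability $\Theta(d^{-1/2})$, and the probability that two given nodes both have it is asymptotic to the square. By Chebyshev's inequality we may assume that, for each $\ell\le L$, there are $\Omega(n/\sqrt d)$ nodes of degree $\lfloor d\rfloor+7\ell$.

Fix $\nu$, with support $Q$, and fix $i\in Q$. Reveal $G-Q$. Deleting $Q$ lowers degrees by at most six. So we can choose distinct integers $D_\ell=d+O(1)$ and sets $W_\ell$ of $\Theta(n/\sqrt d)$ nodes having degree $D_\ell-1$ in $G-Q$.

Reveal the edges at $Q\setminus\{i\}$ and remove their ends from the $W_\ell$. A constant fraction of each set remains, except with probability $e^{-n^{\Omega(1)}}$. Then reveal everything except the edges between $i$ and the $W_\ell$. Their numbers $Y_\ell$ are independent binomials with mean and variance $\Theta(\sqrt d)$, and

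$$\nu^T\kappa=\nu_i\sum_\ell\frac{Y_\ell}{D_\ell}+\frac{(A\nu)_i}{d_i}+\text{constant}.$$

So $\nu^T\kappa=0$ confines $\sum Y_\ell/D_\ell$ to at most $n$ values, one for each $d_i$.

We may assume that all $Y_\ell\le d^{2/3}$. If two such vectors $Y,Y'$ give the same sum, then $D_\ell$ divides

$$(Y_\ell-Y'_\ell)\prod_{\ell'\ne\ell}(D_{\ell'}-D_\ell)=O(d^{2/3}),$$

so $Y=Y'$. The probability is therefore $O(nd^{-L/4})=O(n^{-7})$. There are $O(n^6)$ choices of $\nu$. ∎

Let $\mathcal G_n$ consist of the typical graphs with the property in Lemma 6.1. Change variable to $\tau=\Delta(1-\alpha)/(\alpha+\Delta(1-\alpha))$, noting that $|d\tau/d\alpha|\ge n^{-2}$. The map in (1.1) is a multiple of

$$\mathcal N(y)=(1-\tau)My+\tau T_p(y)/\Delta.$$

**Lemma 6.2.** *For typical $G$ and large $n$, each score extends holomorphically to the polydisc $|c|,|\tau|,|p|<5$, where its modulus is at most one.*

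*Proof.* Near $(1,1)$ the power mean has the holomorphic form

$$\mu_p(y_j,y_k)=\sqrt{y_jy_k}\,\exp\big(p^{-1}\log\cosh(ph)\big),\qquad h=\tfrac12\log(y_k/y_j). \tag{6.1}$$

Put $\Phi(y)=n\mathcal N(y)/\mathbf 1^T\mathcal N(y)$ and $\Pi=I-n^{-1}\mathbf 1\mathbf 1^T$. All estimates below are in the maximum norm and are uniform on the polydisc.

By (a), $\Phi(\mathbf 1)=\mathbf 1+O(\xi)$. At complex $y=\mathbf 1+o(1)$, the Jacobian of $\Phi$ is

$$((1-\tau)c+\tau)\,\Pi A/d+o(1).$$

Also by (a), $(\Pi A/d)^2=o(1)$. So the second iterate of $\Phi$ is a contraction of the ball $\|y-\mathbf 1\|\le\sqrt\xi$.

Its fixed point $y^*$ is holomorphic in the parameters and equals $\mathbf 1+O(\xi)$. Then $\Phi(y^*)$ lies in the ball and is also fixed by the second iterate, so $\Phi(y^*)=y^*$. For parameters in $\Omega$, the vector $y^*$ is real and positive, and hence equals $nx$. ∎

*Proof of Theorem 6.1.* *Step 1: Taylor coefficients as moments.* At $\tau=0$ the Perron vector is the PageRank vector

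$$\pi=n^{-1}\big(\mathbf 1+c(\kappa-\mathbf 1)\big)+O(c^2).$$

Differentiating the eigenvalue equation, and using $\mathbf 1^Tx=1$, gives

$$\partial_\tau x|_{\tau=0}=\Delta^{-1}(I-cP)^{-1}(I-\pi\mathbf 1^T)\,T_p(\pi).$$

Write $\log\cosh z=\sum_{m\ge1}a_mz^{2m}$. Each $(2m)!\,a_m$ is a nonzero integer, namely a signed tangent number. The coefficient of $p^{2m-1}$ in the exponential in (6.1) is $a_mh^{2m}+O(h^{2m+1})$. At $y=\pi$ we have $h=c(\kappa_k-\kappa_j)/2+O(c^2)$. So the coefficient of $c^{2m}\tau p^{2m-1}$ in $x_v$ is

$$\frac{2a_m}{4^mn\Delta}\sum_{e=jk}w_e(\kappa_k-\kappa_j)^{2m},\qquad w_e=[v\in\Gamma(e)]-\frac{|\Gamma(e)|}n. \tag{6.2}$$

Here the bracket is an indicator, and $w_e\ne0$ because $0<|\Gamma(e)|<n$. For $m\le n^2$ these coefficients are rational, with common denominator $n^2\Delta(2n^2)!(2\,n!)^{2n^2}=2^{O(n^3\log n)}$.

*Step 2: interpolation.* Interpolate $x_v$ on the grid, in the variables $(c,\tau,p)$. By Lemma 6.2 and Hermite's formula on circles of radius four, the error on the unit polydisc is $O((2/3)^J)$. By Lagrange's formula, errors in the data are amplified by at most $J^3(2n^2/\sigma)^{3J}$. For large $C$, Cauchy's estimate and rounding therefore recover (6.2) exactly for all $m\le n^2$.

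*Step 3: edge differences.* By Lemma 6.1, the numbers $(\kappa_k-\kappa_j)^2$ are nonzero and distinct. They are the characteristic roots of the minimal linear recurrence satisfied by the sums in (6.2). There are fewer than $n^2/2$ edges, so the known terms determine this recurrence (Prony's method). Linear algebra and rational root finding give, in polynomial time, the set

$$\mathcal D=\{\kappa_k-\kappa_j: j\sim k\}.$$

*Step 4: the graph.* Choose $\delta,\delta'\in\mathcal D$ with $\delta-\delta'\in\mathcal D$. By Lemma 6.1 the three edges involved form a triangle. After an isometry of the line, which does not affect $\mathcal D$, the numbers $0,\delta,\delta'$ are the values of $\kappa$ on that triangle. Start a list with them. Repeatedly add any number $y$ whose differences with three listed numbers lie in $\mathcal D$.

Only values of $\kappa$ are added. Indeed, $y$ has three expressions $\kappa_i+\kappa_k-\kappa_j$ with $j\sim k$ and with different listed nodes $i$. By Lemma 6.1 they have the same integer coefficient vector. If this were not a coordinate vector, it would be positive at all three listed nodes. But it has at most two positive entries.

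All values are added. By (d), the list reaches every common neighbour of two of the initial nodes. By (c), every remaining node has three neighbours among those. Finally, two nodes are adjacent exactly when their difference lies in $\mathcal D$. This proves part 1.

*Step 5: one parameter value.* Fix nodes in two nonisomorphic members of $\mathcal G_n$. Let $E\subset\Omega$ be the set where their scores differ by less than $2^{-C'n^{18}}$. Suppose that $E$ has relative measure at least $2^{-2n^2}$.

Choose a grid with independent uniform coordinates. By Jensen's inequality, applied once in each variable, it lies in $E$ with probability at least $2^{-2n^2J^3}$. Its spacing is below $\sigma$ with probability at most $3J^2\sigma$. So $E$ contains a grid with spacing $2^{-O(n^{14})}$. For large $C'$ this contradicts part 1.

There are at most $n^22^{n^2}$ choices of the two graphs and nodes, so a union bound proves part 2. ∎

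## 7 Conclusion

At a generic exponent, the algebraic identities of second order centrality are those of a linear problem with freely variable weights. Consequently no other mean breaks more ties. For separated graphs this leads to uniqueness theorems, and for almost all graphs one score or one eigenvalue determines the network in the senses of Theorem 5.1. With the PageRank matrix, recovery needs only polynomial precision, although far more than floating point provides.

Three cases remain open. The proof of Theorem 3.1 needs an irreducible linear part, so it does not cover the spectral clustering coefficient, $\alpha=0$. Recovery from a single value at a prescribed exponent, such as $p=0$, is also not covered. Finally, we do not know whether the single score in Theorem 6.1(2) can be decoded efficiently.
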